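\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nH}[1]{\|#1\|_{\cH}}
\DeclareMathOperator{\hdim}{hdim}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\title{A Characterization of Space-Efficient\\ Agnostic Learning--Unlearning Schemes}
\author{Claude}
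\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every finite concept class $\cH$ and up to polylogarithmic factors, how much memory is needed to unlearn in the agnostic setting. A scheme receives at most $n$ examples, some of which are later withdrawn. It must return a predictor in $\cH$ whose number of mistakes on the surviving examples is within $\eps n$ of the optimum. We show that the optimal space is the smaller of $n$ and the \emph{fat-shattering dimension of the convex hull of $\cH$} at scale $\eps$. For exact empirical risk minimization, this dimension is replaced by the rank of $\cH$, so that keeping sums of losses is essentially the only way to save space.

The answer is the same across a wide range of models. The upper bound achieves exact unlearning over arbitrarily many learning and unlearning requests, without tickets. The lower bound needs only one unlearning request and no indistinguishability guarantee. It also holds in the ticketed model of Ghazi et al.\ (2023), with tickets of unbounded size, as soon as there is a second unlearning request.
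\end{abstract}

\section{Introduction}

A user who contributed data to a model may later ask for it to be removed. The accepted standard for honoring such a request is that the updated model be distributed as if the data had never been supplied. This is easy to achieve by keeping the training set and retraining. It is much less clear what can be done once the training set has been discarded.

Ghazi, Kamath, Kumar, Manurangsi, Sekhari and Zhang~\cite{GKK} asked when \emph{learning--unlearning (LU) schemes} can use little space. They described an ideal agent that serves a whole sequence of requests, and studied the case of a single unlearning request. For that case they introduced \emph{tickets}: short strings that are handed to the users at training time and presented on deletion. They gave space-efficient schemes for several classes, mostly on realizable data. They left open a characterization of the classes that have such schemes, as well as the agnostic setting, approximate empirical risk minimization (ERM), and repeated requests. Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty~\cite{CGR} then showed that neither the VC dimension nor the Littlestone dimension controls the space needed for the related task of realizability testing. Both works lead to the same question:
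\begin{center}
\emph{Is there a dimension that determines the memory needed to unlearn,\\ as the VC dimension determines the data needed to learn?}
\end{center}
We answer this question for agnostic learning. There is such a dimension, and it is a dimension of the convex hull of the class.

\subsection{Our Contributions}

In Section~\ref{sec:hull}, we define the \emph{hull dimension} $\hdim_\eps(\cH)$. For $\eps\ge 1/n$ it equals the $\eps$-fat-shattering dimension of $\conv(\cH)$ up to polylogarithmic factors, and for $\eps=0$ it is the rank of $\cH$. Our main result (Theorem~\ref{thm:main}) is that, up to polylogarithmic factors, the space needed to stay within $\eps n$ mistakes of the best concept is
\[
\min\{n,\ 1+\hdim_\eps(\cH)\}.
\]
This holds for every class, every $n$ and every $\eps\in[0,1]$. It has several consequences.
\begin{itemize}
\item Exact unlearning over any number of requests needs essentially no more memory than remaining accurate after one request. Relaxing to approximate unlearning does not help.
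\item Tickets do not reduce the central memory once there are two unlearning requests. With one request they can reduce it exponentially~\cite{GKK}.
\item A class has a space-efficient scheme for exact agnostic ERM if and only if its rank is polylogarithmic. In that case the summation method of Cao and Yang~\cite{CY} applies.
\item For linear separators in fixed dimension $d$, on a fine enough grid, the optimal space is $\min\{n,\eps^{-2d/(d+1)}\}$ up to logarithmic factors. At the statistical accuracy $\eps=n^{-1/2}$, every class of fixed VC dimension $d$ can be unlearnt exactly with about $n^{d/(d+1)}$ bits.
\end{itemize}

In Section~\ref{sec:upper}, we give the scheme. We compress the data to a small weighted set that is always accurate and exactly unbiased. A constant expected number of such sets suffices to sample \emph{exactly} from the Gibbs distribution of the surviving examples, although these examples are no longer known.

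In Section~\ref{sec:lower}, we prove the lower bound. The difficulty is that a scheme reveals only a near-minimizer of its own choosing, never a loss value. Moreover, a randomized scheme need not be correct on requests that depend on its earlier answers. We show that near-minimizers along a segment of requests determine differences of optimal values. A hybrid argument then shows that such differences split every well-separated family of datasets.

Our characterization does not cover schemes that are required to work only on realizable data, or ticketed schemes that serve only one unlearning request.

\subsection{Other Related Work}

The closest results are in~\cite{GKK,CGR}. For exact agnostic ERM over thresholds, Ghazi et al.\ prove a central lower bound of $\Omega(\min\{n,|\cX|\})$ and give a one-shot ticketed scheme of polylogarithmic size. For realizability testing, Cherapanamjeri et al.\ prove a central lower bound in terms of the eluder dimension and a one-shot ticketed upper bound in terms of the star number. They also relate that task to ERM. The eluder dimension can be exponentially smaller than the space needed for agnostic ERM: for parities it is at most $\log|\cX|$, whereas the rank is $|\cX|-1$. Radi\'c, Singhal and Sanyal~\cite{RSS} prove memorization lower bounds that depend on the particular learner. Bermudez, Perlaza and Esnaola~\cite{BPE} unlearn Gibbs measures exactly by reweighting, starting from the entire measure.

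The use of discrepancy to bound the size of summaries for counting queries is well established~\cite{MWW,ACH,WY}, and the exponent $2d/(d+1)$ is familiar from that literature. Our scheme uses merge-and-reduce~\cite{ACH}, rounding by random walks~\cite{LM}, and the exponential mechanism~\cite{MT}. Its sampler adapts the exponential Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh~\cite{DHKN}. In the lower bound, we count the leaves of a separating tree as Mendelson and Vershynin do~\cite{MV}. The link between such trees and one-way communication appears in~\cite{FX,AQS}.

\section{Learning--Unlearning Schemes}\label{sec:model}

Let $\cX$ be a finite domain and $\cH\subseteq\{0,1\}^{\cX}$ a class of $M\ge2$ concepts, viewed as vectors in $\R^{\cX}$. A dataset $S$ is a sequence of examples in $\cX\times\{0,1\}$. It may contain repetitions and need not be realizable. We write $\cL(h;S)$ for the number of examples of $S$ that $h$ misclassifies.

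Fix a capacity $n\ge2$ and let $L=\log(n|\cX|M)$, where $\log$ is to base $2$. We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. As in~\cite{GKK}, \emph{space-efficient} means space polynomial in $L$.

A \emph{learning request} supplies a dataset. An \emph{unlearning request} supplies some of the currently surviving examples, with their indices, and removes them. The learning requests in a sequence contain at most $n$ examples in total.

\begin{definition}[LU scheme]
An \emph{LU scheme} is a randomized algorithm that knows $\cH$ and $n$ and keeps only a bit string $\aux$ between requests. On each request it updates $\aux$ and returns a predictor in $\cH$. Its \emph{space} is the maximum, over request sequences, of the expected length of $\aux$. For a fixed request sequence, let $S$ be the surviving dataset and $h$ the last predictor returned.
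\begin{itemize}
\item The scheme is \emph{$\eps$-accurate} if, for every sequence, $\cL(h;S)\le\min_{h'\in\cH}\cL(h';S)+\eps n$ with probability at least $2/3$.
\item The scheme is \emph{exact} if, for every sequence, $h$ has the same distribution as the predictor returned on the single learning request $S$.
\end{itemize}
\end{definition}

\begin{definition}[Ticketed LU scheme]
A \emph{ticketed (TiLU) scheme} is an LU scheme that also issues a string, called a ticket, to each example at the time it is learnt. An unlearning request includes the tickets of its examples. Only $\aux$ counts towards the space.
\end{definition}

\begin{remark}
Exactness is the distributional guarantee of the ideal agent in~\cite{GKK}. It concerns each output separately, for requests fixed in advance. The formal definitions of~\cite{GKK} take $\eps=0$ and require identical predictors, and Corollary~\ref{cor:rank} covers that case. We measure error relative to $n$. This matches the average loss on the survivors, up to a constant factor, whenever $\Omega(n)$ examples survive, as they do in all our hard instances. We do not restrict running time.
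\end{remark}

\section{The Hull Dimension}\label{sec:hull}

For a dataset $S$, let $v_S(x)$ be the number of copies of $(x,1)$ minus the number of copies of $(x,0)$. Then $\cL(h;S)=n_1-\ip{h}{v_S}$, where $n_1$ is the number of examples labeled $1$. For $v\in\R^{\cX}$, define
\[
\varphi(v)=\max_{h\in\cH}\ip hv,\qquad
\nH v=\varphi(v)+\varphi(-v)=\max_{f\in\cH-\cH}\ip fv .
\]
The excess loss of $h$ on $S$ is $\varphi(v_S)-\ip h{v_S}$. The function $\varphi$ is subadditive and positively homogeneous, and $\nH\cdot$ is a seminorm with $\nH v\le\|v\|_1$.

\begin{definition}[Hull dimension]
For $\eps\ge0$, a set $A\subseteq\cX$ is \emph{$\eps$-independent} if $\nH v>\eps\|v\|_1$ for every nonzero $v$ supported on $A$. The \emph{hull dimension} $\hdim_\eps(\cH)$ is the largest size of an $\eps$-independent set.
\end{definition}

A set is $0$-independent exactly when it indexes linearly independent columns of the matrix with rows $h-h'$. Hence $\hdim_0(\cH)$ is the dimension of the affine span of $\cH$, which we call $\rank(\cH)$.

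Recall that a class $F\subseteq[0,1]^{\cX}$ \emph{$\eps$-shatters} $A$ if there are levels $(r_x)_{x\in A}$ with the following property: for each $A'\subseteq A$, some $f\in F$ satisfies $f(x)\ge r_x+\eps$ on $A'$ and $f(x)\le r_x-\eps$ on $A\setminus A'$. The largest size of such a set is $\fat_\eps(F)$. The next statement explains the name of our dimension and is proved in Appendix~\ref{app:fat}.

\begin{proposition}\label{prop:fat}
For $1/n\le\eps\le1$, we have $1+\hdim_\eps(\cH)\approx1+\fat_\eps(\conv\cH)$.
\end{proposition}

\begin{theorem}[Characterization]\label{thm:main}
For any $\cH$, $n$ and $\eps\in[0,1]$, let $d_\eps=\min\{n,1+\hdim_\eps(\cH)\}$.
\begin{enumerate}
\item[(a)] There is an exact, $\eps$-accurate LU scheme for arbitrary request sequences with space $O(L^9d_\eps)$. Its accuracy guarantee holds with probability at least $1-n^{-2}$.
\item[(b)] If an LU scheme with space $s$ is $\eps$-accurate for one learning request followed by one unlearning request, then $s+1=\Omega(d_\eps/L^{11})$.
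\item[(c)] The same lower bound holds for every TiLU scheme that is $\eps$-accurate for one learning request followed by two unlearning requests, whatever the size of its tickets.
\end{enumerate}
\end{theorem}

\begin{corollary}[Exact ERM]\label{cor:rank}
Let $r=\rank(\cH)$. There is a deterministic, exact, $0$-accurate LU scheme with space $O(r\log n)$. Conversely, every $0$-accurate scheme as in (b) or (c) has $s+1\gtrsim\min\{n,r\}$. Thus a family of classes has such schemes that are space-efficient for all $n$ if and only if $r$ is polynomial in $\log(|\cX|M)$.
\end{corollary}

\begin{proof}
Choose $h_0,\dots,h_r\in\cH$ that affinely span $\cH$, and maintain the integers $\cL(h_i;S)$. They determine every loss, since $\cL(h;S)$ is affine in $h$. Return the first minimizer in a fixed order. The converse is Theorem~\ref{thm:main} with $\eps=0$. For the last claim, take $n=r+1\le|\cX|+1$.
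\end{proof}

Thresholds have rank $|\cX|$ and a space-efficient agnostic TiLU scheme for one unlearning request~\cite{GKK}. So the number of requests in (c) cannot be reduced. Table~\ref{tab} gives the optimal space for some standard classes, with details in Appendix~\ref{app:examples}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Class & Optimal space\\ \hline
Thresholds, point functions & $\min\{n,|\cX|,\eps^{-1}\}$\\
Linear separators on $\cX=[N]^d$ & $\min\{n,|\cX|,\eps^{-2d/(d+1)}\}$\\
Parities & $\min\{n,|\cX|,\eps^{-2}\}$\\
Any class of VC dimension $d$ & at most $\eps^{-2d/(d+1)}$\\ \hline
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main}, for fixed $d$ and up to factors polynomial in $L$.}\label{tab}
\end{table}

We will use the standard maximal inequality
\begin{equation}\label{eq:max}
\E\max_{i\le N}Z_i\le\tau\sqrt{2\ln N}
\end{equation}
for centered sub-Gaussian variables $Z_i$ with variance proxy $\tau^2$. It shows that a polylogarithmic change of scale has only a polylogarithmic effect on the dimension.

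\begin{lemma}\label{lem:scale}
For $\gamma\ge0$ and $\kappa\ge1$, we have $1+\hdim_{\gamma/\kappa}(\cH)\le\lceil4\kappa^2\ln M\rceil\,(1+\hdim_\gamma(\cH))$.
\end{lemma}

\begin{proof}
Let $g=\lceil4\kappa^2\ln M\rceil$ and $D=\hdim_\gamma(\cH)$. Split any $g(D+1)$ points into $g$ groups of size $D+1$. Group $j$ supports a vector $y_j$ with $\|y_j\|_1=1$ and $\nH{y_j}\le\gamma$. Let $y=\sum_j\pm y_j$ with independent uniform signs. Then $\|y\|_1=g$. Since $|\cH-\cH|\le M^2$, inequality~\eqref{eq:max} gives $\E\nH y\le2\gamma\sqrt{g\ln M}\le\gamma g/\kappa$. So the points are not $(\gamma/\kappa)$-independent.
\end{proof}

\section{Exact LU Schemes for All Concept Classes}\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). Storing the surviving examples takes $O(nL)$ bits, so it suffices to achieve space $O(L^9(1+\hdim_\eps(\cH)))$. We may assume $\eps\ge1/(2n)$, because losses are integers and $\hdim_\eps$ is nonincreasing in $\eps$. Set
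\[
\gamma=\frac{\eps}{48L^3},\qquad k=3(1+\hdim_\gamma(\cH)),\qquad P=\lceil k/\gamma\rceil,\qquad \Lambda=6\gamma L^2n=\frac{\eps n}{8L}.
\]

\subsection{Unbiased Sparsification}

\begin{lemma}\label{lem:sparse}
For every probability vector $p$ on $\cX$, there is a random probability vector $\hat p$ with $\E\hat p=p$ such that the following always hold: $\hat p$ has at most $k$ nonzero entries, these entries are multiples of $1/P$, and $\nH{\hat p-p}\le3\gamma L$.
\end{lemma}

\begin{proof}
Let $G$ be the compact set of probability vectors $w$ with at most $k$ nonzero entries and $\nH{w-p}\le2\gamma L$. We first show that $p\in\conv G$. By the separation theorem, it suffices to find, for each linear functional $\ell$, some $w\in G$ with $\ell(w)=\ell(p)$.

We run a random walk from $w_0=p$. Suppose $w_t$ has more than $k$ nonzero entries. Pick three disjoint subsets of its support, each of size $1+\hdim_\gamma(\cH)$. Each supports a nonzero $y_j$ with $\nH{y_j}\le\gamma\|y_j\|_1$. Some nonzero linear combination $y$ of $y_1,y_2,y_3$ satisfies $\sum_xy(x)=0$ and $\ell(y)=0$. Since the supports are disjoint, $\nH y\le\gamma\|y\|_1$.

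Let $a,b>0$ be the largest numbers for which $w_t+ay$ and $w_t-by$ are nonnegative. Move to $w_t+ay$ with probability $b/(a+b)$, and to $w_t-by$ otherwise. This walk is a martingale on probability vectors, preserves $\ell$, and shrinks the support at each step. It stops at a vector $w$ with at most $k$ nonzero entries.

Write $\xi_t=w_{t+1}-w_t$, with $\xi_t=0$ after stopping, and let $\mathrm{Ent}$ denote entropy in nats. The martingale property and Pinsker's inequality give
\[
\E[\mathrm{Ent}(w_t)-\mathrm{Ent}(w_{t+1})]=\E\,\mathrm{KL}(w_{t+1}\,\|\,w_t)\ge\tfrac12\E\|\xi_t\|_1^2 .
\]
Summing over $t$, we get $\sum_t\E\nH{\xi_t}^2\le\gamma^2\sum_t\E\|\xi_t\|_1^2\le2\gamma^2\ln|\cX|$.

For $r\ge2$, martingale differences $\zeta_t$ in $\ell_r$ satisfy $\E\|\sum_t\zeta_t\|_r^2\le(r-1)\sum_t\E\|\zeta_t\|_r^2$ (see~\cite{Pin}). Apply this to $\zeta_t=(\ip f{\xi_t})_{f\in\cH-\cH}$ with $r=2\log M$. There are at most $M^2$ coordinates, so $\|\cdot\|_\infty\le\|\cdot\|_r\le2\|\cdot\|_\infty$. Therefore
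\[
\E\nH{w-p}^2\le16\gamma^2\log M\cdot\ln|\cX|\le4\gamma^2L^2 .
\]
Some outcome $w$ thus lies in $G$, and so $p\in\conv G$.

Now draw $w\in G$ from a distribution with mean $p$. Order its support and replace each cumulative sum $c$ by $\lfloor Pc+\theta\rfloor/P$, using a single uniform $\theta\in[0,1)$. This defines a probability vector $\hat p$ with conditional mean $w$, supported within the support of $w$. Each entry moves by less than $1/P$, so $\nH{\hat p-w}\le k/P\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:summary}
Using $O(kL^2)$ bits, one can maintain a random vector $\hat v$ such that, after every fixed request sequence with surviving dataset $S$, we have $\E\hat v=v_S$ and, always, $\nH{\hat v-v_S}\le\Lambda$.
\end{lemma}

\begin{proof}
We form two streams of points. Append $x$ to the first when $(x,1)$ is learnt or $(x,0)$ is unlearnt, and to the second in the other two cases. Each stream has length at most $n$, and $v_S$ is the difference of their count vectors.

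For each stream, keep at most one probability vector $p_j$ at each level $0\le j\le\log n$, and estimate the count vector by $\sum_j2^jp_j$. A new point enters level $0$ as a point mass. Whenever level $j-1$ holds two vectors, remove them, apply Lemma~\ref{lem:sparse} to their average with fresh randomness, and put the result at level $j$.

Such a merge changes the estimate by a vector of conditional mean zero and seminorm at most $3\gamma L\cdot2^j$. There are at most $n/2^j$ merges into level $j$. So each estimate is unbiased and has error at most $3\gamma L^2n$. Let $\hat v$ be the difference of the two estimates. Each $p_j$ takes $O(kL)$ bits, since $\log P=O(L)$.
\end{proof}

\subsection{From Unbiased Summaries to Exact Unlearning}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
After every request, the scheme returns a sample from
\[
\pi_S(h)\propto\exp\bigl(-\cL(h;S)/(4\Lambda)\bigr).
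\]
This distribution depends only on the survivors, so the scheme is exact. It gives mass at most $Me^{-\eps n/(4\Lambda)}=Me^{-2L}\le n^{-2}$ to the concepts with excess loss above $\eps n$. It remains to sample from $\pi_S$ in small space.

\paragraph{State.} At the start, draw independent Poisson variables $N_1,N_2,\dots$ of mean $1$, stopping at the first zero. Maintain $1+\sum_iN_i$ independent copies $\hat v_0,\hat v_1,\dots$ of the summary in Lemma~\ref{lem:summary}. Set $\hat v_0$ aside, and divide the others among \emph{trials} so that trial $i$ receives $N_i$ of them.

\paragraph{Output.} Fix any $h_0\in\cH$. Let $g(h)=\ip{h-h_0}{v_S}/(4\Lambda)$ and $\hat g_j(h)=\ip{h-h_0}{\hat v_j}/(4\Lambda)$. Then $\E\hat g_j(h)=g(h)$ and $|\hat g_j(h)-g(h)|\le1/4$. Run the trials in order, as follows.
\begin{enumerate}
\item Propose $h\in\cH$ with probability proportional to $e^{\hat g_0(h)}$.
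\item For each summary $j$ of this trial, toss a coin with heads probability $\frac12+\hat g_j(h)-\hat g_0(h)\in[0,1]$.
\item If all the coins are heads, accept and return $h$.
\end{enumerate}
The last trial has no coins, so some trial accepts.

\paragraph{Correctness.} Extending the list to infinitely many trials does not change the output. Conditionally on $\hat v_0$ alone, these trials are independent and identically distributed. Given also the proposal $h$, the coins of a trial are independent, each with heads probability $\alpha=\frac12+g(h)-\hat g_0(h)$. Hence the trial accepts with probability $\E\alpha^{N_i}=e^{\alpha-1}$. The probability that it proposes and accepts $h$ is therefore proportional to $e^{\hat g_0(h)}e^{g(h)-\hat g_0(h)}=e^{g(h)}$. So the first accepted proposal has law $\pi_S$.

\paragraph{Space.} The expected number of trials is $e$, so $\E\sum_iN_i=e$ by Wald's identity. The space is thus $O(kL^2)$. By Lemma~\ref{lem:scale}, $k=O(L^7(1+\hdim_\eps(\cH)))$.
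\end{proof}

\section{Lower Bounds}\label{sec:lower}

We prove parts (b) and (c) of Theorem~\ref{thm:main} through a communication problem. We first construct tests that split any separated family of inputs (Section~\ref{sec:split}). We then use these tests to bound the communication (Section~\ref{sec:decode}), and finally reduce the problem to unlearning (Section~\ref{sec:reduce}). Throughout, let
\[
J=\lceil1024\ln M\rceil,\qquad\beta=\frac1{130M^2},\qquad K=2\lceil\log(1/\beta)\rceil,\qquad Q=128JK .
\]
Thus $J,K=O(L)$ and $Q=O(L^2)$. Fix distinct points $x_1,\dots,x_m$ with $1\le m\le n$, and identify $\R^m$ with the vectors supported on them.

\begin{definition}[Offset problem]
Let $\cC\subseteq\{0,1\}^m$, let $q$ be a positive multiple of $Q$, and let $\Delta\ge0$. Alice holds $\sigma\in\cC$, and Bob holds an integer vector $w\in[-Jq,Jq]^m$. They share randomness, and Alice sends one message. With probability at least $2/3$, Bob must output $h\in\cH$ with $\ip h{q\sigma+w}\ge\varphi(q\sigma+w)-\Delta$.
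\end{definition}

\begin{theorem}\label{thm:offset}
Suppose that $\nH{\sigma-\sigma'}>32KQ\Delta/q$ for all distinct $\sigma,\sigma'\in\cC$. If a protocol for the offset problem has expected message length at most $s$ on every input, then $s+1=\Omega(\log|\cC|/L^2)$.
\end{theorem}

\subsection{Splitting a Separated Family}\label{sec:split}

Assume $|\cC|\ge2$, and let $\delta_0>0$ be the minimum distance in $\cC$. All distances are measured in $\nH\cdot$. We first pass to a single scale.

\begin{lemma}\label{lem:cluster}
There are $\delta\ge\delta_0$ and $V\subseteq\cC$ such that $\log|V|\ge\log|\cC|/(1+\log m)$ and all distances between distinct elements of $V$ lie in $[\delta,4\delta]$.
\end{lemma}

\begin{proof}
Distances in $\cC$ are integers between $1$ and $m$. Let $\cC_0=\cC$, and let $\cC_j$ be a maximal subset of $\cC_{j-1}$ with pairwise distances at least $2^j\delta_0$. For $I=1+\lfloor\log m\rfloor$ we have $|\cC_I|=1$. So $|\cC_{j-1}|/|\cC_j|\ge|\cC|^{1/I}$ for some $j\le I$. By maximality, the balls of radius $2^j\delta_0$ around $\cC_j$ cover $\cC_{j-1}$. Let $V$ be the largest intersection of one of these balls with $\cC_{j-1}$, and let $\delta=2^{j-1}\delta_0$.
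\end{proof}

Fix this $V$ and $\delta$, and let $\omega=\delta/(8K)$. A \emph{test} is a function
\[
T(\sigma)=\varphi(\sigma+a)-\varphi(\sigma+b),
\]
where $a,b\in[-J,J]^m$ are integer vectors with $\nH{a-b}\le4J\delta$. By subadditivity,
\begin{equation}\label{eq:range}
T(\sigma)-T(\sigma')\le\varphi(\sigma-\sigma')+\varphi(\sigma'-\sigma)\le4\delta\qquad\text{for all }\sigma,\sigma'\in V.
\end{equation}
The next lemma is the main step. It provides a test that cuts a family into two non-negligible parts, with a gap between them that contains few elements.

\begin{lemma}\label{lem:split}
For every $W\subseteq V$ with $|W|\ge2$, there are a test $T$ and $t\in\R$ such that the sets $W^-=\{\sigma\in W:T(\sigma)\le t\}$ and $W^+=\{\sigma\in W:T(\sigma)\ge t+\omega\}$ satisfy
\[
\min\{|W^-|,|W^+|\}\ \ge\ \max\bigl\{\beta|W|,\ |W|-|W^-|-|W^+|\bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a subset with a different mean.} Let $\mu_W$ be the mean of $W$. At most one element of $W$ is at distance less than $\delta/2$ from $\mu_W$. Each of the others satisfies $\ip f{\sigma-\mu_W}\ge\delta/2$ for some $f\in\cH-\cH$. Hence a single $f$ works on a set $U\subseteq W$ with $|U|\ge|W|/(2M^2)$. The mean $\mu_U$ of this set satisfies $\nH{\mu_U-\mu_W}\ge\delta/2$.

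\emph{Step 2: a test that detects the subset.} Let $X$ and $X'$ each be a sum of $J$ uniform elements of $W$. Let $Y$ and $Y'$ each be a sum of $J$ uniform elements of $U$. All $4J$ summands are independent. By Jensen's inequality,
\[
\E\varphi(Y-X')+\E\varphi(X-Y')\ge J\varphi(\mu_U-\mu_W)+J\varphi(\mu_W-\mu_U)\ge J\delta/2 .
\]
For $f\in\cH-\cH$, the variable $\ip f{X-X'}$ is a sum of $J$ independent symmetric terms, each bounded by $4\delta$. By symmetry and~\eqref{eq:max},
\[
\E\varphi(X-X')=\tfrac12\E\nH{X-X'}\le4\delta\sqrt{J\ln M}\le J\delta/8 .
\]
The same bound holds for $Y-Y'$. Setting $\psi(z)=\varphi(z-X')-\varphi(z-Y')$, we conclude that
\[
\E[\psi(Y)-\psi(X)]\ge J\delta/4 .
\]
Change $X$ into $Y$ one summand at a time. One of the $J$ changes increases the expectation of $\psi$ by at least $\delta/4$. By averaging, we can fix $X'$, $Y'$ and the sum $Z$ of the other $J-1$ summands so that this remains true. Put $a=Z-X'$ and $b=Z-Y'$. These are integer vectors in $[-J,J]^m$ with $\nH{a-b}=\nH{Y'-X'}\le4J\delta$. So $T(\sigma)=\psi(\sigma+Z)$ is a test, and its averages over $U$ and $W$ satisfy
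\[
\E_UT-\E_WT\ge\delta/4 .
\]

\emph{Step 3: two tails.} Consider any random variable whose range has length at most $4\delta$. By Markov's inequality, it is at most its mean plus $\delta/16$ with probability at least $\frac{\delta/16}{4\delta+\delta/16}=\frac1{65}$. By~\eqref{eq:range}, this applies to $T$ on $W$ and to $-T$ on $U$. With $t_0=\E_WT+\delta/16$, and probabilities taken over uniform $\sigma\in W$, we get
\[
\Pr[T\le t_0]\ge\beta,\qquad\Pr[T\ge t_0+\delta/8]\ge\frac{|U|}{65|W|}\ge\beta .
\]

\emph{Step 4: a sparse gap.} For $0\le i\le K$, let $t_i=t_0+i\omega$, $\lambda_i=\Pr[T\le t_i]$ and $\rho_i=\Pr[T\ge t_i]$. All $\lambda_i$ and $\rho_i$ lie in $[\beta,1]$. Suppose that $\Pr[t_{i-1}<T<t_i]>\min\{\lambda_{i-1},\rho_i\}$ for every $1\le i\le K$. Then for each $i$, either $\lambda_i>2\lambda_{i-1}$ or $\rho_{i-1}>2\rho_i$. In both cases $\lambda_i/\rho_i>2\lambda_{i-1}/\rho_{i-1}$. This gives $\lambda_K/\rho_K>2^K\beta\ge1/\beta$, a contradiction. So the supposition fails for some $i$, and $t=t_{i-1}$ is as required.
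\end{proof}

\subsection{From Splitting to a Communication Lower Bound}\label{sec:decode}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
\emph{A tree of tests.} Start from $V$, and use Lemma~\ref{lem:split} to give each set $W$ with $|W|\ge2$ the children $W^-$ and $W^+$. Each child has size at most $(1-\beta)|W|$, so the depth is at most $m/\beta$. The leaves are distinct singletons. Moreover,
\[
\bigl(\sqrt{|W^-|}+\sqrt{|W^+|}\bigr)^2\ge|W^-|+|W^+|+\min\{|W^-|,|W^+|\}\ge|W| .
\]
By induction, there are at least $\sqrt{|V|}$ leaves. The tree does not depend on the protocol or its randomness.

\emph{Evaluating a test.} Consider a test with vectors $a,b$. Let $u=(a-b)/Q$ and $v_i=\sigma+b+iu$ for $0\le i\le Q+1$, so that $T(\sigma)=\varphi(v_Q)-\varphi(v_0)$. For $1\le i\le Q$, the offset $q(b+iu)$ is a legal input for Bob. A correct answer $h$ to it satisfies $\varphi(v_i)-\Delta/q\le\ip h{v_i}\le\varphi(v_i)$. Also $\ip h{v_{i\pm1}}\le\varphi(v_{i\pm1})$, since $h\in\cH$. Hence
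\begin{equation}\label{eq:slope}
\varphi(v_i)-\varphi(v_{i-1})-\Delta/q\ \le\ \ip hu\ \le\ \varphi(v_{i+1})-\varphi(v_i)+\Delta/q .
\end{equation}
Let $\hat T$ be any sum of $Q$ numbers, the $i$th of which lies in the interval~\eqref{eq:slope}. Both bounds telescope, and $\varphi(v_{Q+1})-\varphi(v_1)\le T(\sigma)+\varphi(u)+\varphi(-u)$. Therefore
\[
|\hat T-T(\sigma)|\le\frac{Q\Delta}q+\nH u<\frac\delta{32K}+\frac{4J\delta}Q=\frac\omega2 .
\]
So if $\sigma\in W^-\cup W^+$, comparing $\hat T$ with $t+\omega/2$ identifies the child that contains $\sigma$.

\emph{Decoding.} Suppose Alice holds a leaf $\sigma$ and sends the messages of $R$ independent runs of the protocol, with $R$ odd. Bob walks down the tree. For each offset, he computes the answers $h$ of all $R$ runs and takes the median of $\ip hu$. He sums these medians to get $\hat T$.

For a fixed offset, Hoeffding's inequality shows that the median lies outside~\eqref{eq:slope} with probability at most $e^{-R/18}$. The path from the root to $\sigma$ involves at most $Qm/\beta$ offsets, and these are determined by $\sigma$ alone. So for some $R=O(\log(Qm/\beta))=O(L)$, Bob reaches $\sigma$ with probability at least $3/4$.

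The $R$ messages can be encoded as one string of expected length at most $2R(s+1)$. With probability at least $3/4$, this length is at most $8R(s+1)$. Hence, for some fixed choice of all the randomness, at least half of the leaves are correctly decoded from strings of at most that length. These strings are distinct, so $2^{8R(s+1)+1}\ge\sqrt{|V|}/2$. Thus $s+1=\Omega(\log|V|/L)$, and Lemma~\ref{lem:cluster} completes the proof.
\end{proof}

\subsection{From Unlearning to the Offset Problem}\label{sec:reduce}

\begin{lemma}\label{lem:reduce}
Suppose $mq(2J+1)\le n$. A scheme with space $s$ as in Theorem~\ref{thm:main}(b) or (c) yields a protocol for the offset problem with $\Delta=\eps n$ and expected message length at most $s$.
\end{lemma}

\begin{proof}
Let the dataset $S_\sigma$ begin with $Jq$ copies of each of $(x_i,0)$ and $(x_i,1)$, for every $i$. Call these examples the \emph{controls}. They are followed by $q$ copies of $(x_i,1)$ for each $i$ with $\sigma_i=1$. Bob's request removes $|w_i|$ controls at each $x_i$, with label $0$ if $w_i>0$ and label $1$ if $w_i<0$. This request does not depend on $\sigma$, and the survivors have signed count vector $q\sigma+w$. So an $\eps$-accurate predictor is a correct answer.

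In case (b), Alice learns $S_\sigma$ and sends $\aux$, and Bob makes his request.

In case (c), both players use the shared randomness to simulate learning $S_{(1,\dots,1)}$. In particular, both know all the tickets. Alice makes the unlearning request that leaves $S_\sigma$, and sends the resulting $\aux$. Bob then makes his request, using the tickets of the controls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let
\[
\gamma=256KQ(2J+1)\,\eps=O(L^4)\,\eps,\qquad m=\min\Bigl\{\hdim_\gamma(\cH),\ \Bigl\lfloor\frac n{Q(2J+1)}\Bigr\rfloor\Bigr\}.
\]
By Lemma~\ref{lem:scale}, $1+m=\Omega(d_\eps/L^9)$. It thus suffices to prove $s+1=\Omega(m/L^2)$ when $m\ge1$.

Let $\{x_1,\dots,x_m\}$ be $\gamma$-independent. Let $q$ be the largest multiple of $Q$ with $mq(2J+1)\le n$, so that $q\ge n/(2m(2J+1))$. By the Gilbert--Varshamov bound, there is a set $\cC\subseteq\{0,1\}^m$ with $|\cC|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. Distinct $\sigma,\sigma'\in\cC$ satisfy
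\[
\nH{\sigma-\sigma'}>\gamma m/4\ge32KQ\,\eps n/q .
\]
Lemma~\ref{lem:reduce} and Theorem~\ref{thm:offset} now give $s+1=\Omega(m/L^2)$.
\end{proof}

\section{Future Directions}

Two cases of the question in~\cite{GKK} fall outside Theorem~\ref{thm:main}: realizable data, and ticketed schemes with one unlearning request. Thresholds have space-efficient schemes in both~\cite{GKK}, so a characterization of either needs a different parameter.

Within the agnostic setting, it would be interesting to measure error relative to the number of survivors when almost all examples are removed, and to allow improper predictors. For $\eps>0$ our scheme relies on a randomized state, and we do not know the optimal space for deterministic exact schemes. Finally, our scheme is not designed to be fast. We do not know whether its space bound can be attained in polynomial time with an ERM oracle.

\appendix

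\section{Proof of Proposition~\ref{prop:fat}}\label{app:fat}

Suppose $\conv\cH$ $\eps$-shatters $A$, and let $v\ne0$ be supported on $A$. Take $f,f'\in\conv\cH$ that realize the subset $\{x:v(x)>0\}$ and its complement in $A$. Then $\nH v\ge\ip{f-f'}v\ge2\eps\|v\|_1$. Hence $\fat_\eps(\conv\cH)\le\hdim_\eps(\cH)$.

For the converse we use the covering bound of~\cite{ABCH}: for $0<\eta<1$, a class $F\subseteq[0,1]^A$ has an $\ell_\infty$-cover of radius $\eta$ and size $N$, where
\[
\log N=O\bigl((1+\fat_{\eta/4}(F))\log^2(2|A|/\eta)\bigr).
\]
Let $A$ be a nonempty $16\eps$-independent set, which forces $16\eps<1$. Let $F$ be the restriction of $\conv\cH$ to $A$. The support function of $F-F$ is $\nH\cdot$, and that of the cube $[-16\eps,16\eps]^A$ is $16\eps\|\cdot\|_1$. So $F-F$ contains this cube.

A cover of $F$ of radius $4\eps$ and size $N$ gives a cover of the cube of radius $8\eps$ and size at most $N^2$. No ball of that radius contains two vertices, so $N^2\ge2^{|A|}$. Since $\eps\ge1/n$, we get $\hdim_{16\eps}(\cH)=O(L^2(1+\fat_\eps(\conv\cH)))$. Lemma~\ref{lem:scale} with $\kappa=16$ finishes the proof. \qed

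\section{The Hull Dimension of Specific Classes}\label{app:examples}

These estimates are standard discrepancy calculations, included for completeness. Constants may depend on $d$. We always have $\hdim_\eps(\cH)\le|\cX|$.

\paragraph{VC classes.} Suppose that on any $D$ points, and for every $\eta\in(0,1]$, the class has a cover of Hamming radius $\eta D$ and size $O(\eta^{-d})$. This holds for classes of VC dimension $d$~\cite{Hau} and for linear separators in $\R^d$~\cite[Chapter~5]{Mat}. On an $\eps$-independent set of size $D\ge2$, take a cover of size at most $D/2$ with $\eta=O(D^{-1/d})$. Let $g$ be a standard Gaussian vector in the orthogonal complement of the cover.

The coordinate variances of $g$ are at most $1$ and sum to at least $D/2$, so $\E\|g\|_1\ge D/3$. Each $\ip hg$ has variance at most $\eta D$, so $\E\nH g\le2\sqrt{2\eta D\ln M}$ by~\eqref{eq:max}. Since $\nH g\ge\eps\|g\|_1$, we obtain $D=O(L\,\eps^{-2d/(d+1)})$.

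\paragraph{Thresholds and point functions.} For both classes, $\nH v\ge\|v\|_\infty$ whenever $v$ vanishes at some point. So every proper subset of $\cX$ with fewer than $1/\eps$ points is $\eps$-independent. The matching upper bound is the case $d=1$ above.

\paragraph{Parities.} Let $v$ be supported on $D$ nonzero points, and let $\hat v(w)=\sum_xv(x)(-1)^{\ip wx}$. Over uniform $w$, this has mean $0$ and mean square $\|v\|_2^2$. Hence
\[
\nH v=\tfrac12(\max\hat v-\min\hat v)\ge\tfrac12\|v\|_2\ge\frac{\|v\|_1}{2\sqrt D}.
\]
So any $D<1/(4\eps^2)$ nonzero points are $\eps$-independent. The upper bound $O(L/\eps^2)$ follows from Lemma~\ref{lem:scale}, since $\hdim_1(\cH)=0$.

\paragraph{Linear separators.} The lower bound is a form of Alexander's inequality~\cite{Ale}. Let $v$ be supported on the subgrid $[m]^d$ with $m\le N$, and suppose first that $\sum_xv(x)=0$. Write $\hat v(\xi)=\sum_xv(x)e^{-i\ip\xi x}$. For a unit vector $\theta$, let $F_\theta(t)$ be the sum of $v(x)$ over the points with $\ip\theta x>t$. This function is bounded by $\nH v$ in absolute value and vanishes outside an interval of length $m\sqrt d$. Its Fourier transform at $r$ has modulus $|\hat v(r\theta)|/|r|$. Applying Plancherel's theorem and averaging over $\theta$ gives
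\[
m\nH v^2\ \ge\ c\int_{\R^d}\frac{|\hat v(\xi)|^2}{\|\xi\|_2^{d+1}}\,d\xi\ \ge\ c'\int_{[-\pi,\pi]^d}|\hat v(\xi)|^2\,d\xi\ =\ c''\|v\|_2^2\ \ge\ c''\,\frac{\|v\|_1^2}{m^d}.
\]
For general $v$, we have $|\sum_xv(x)|\le\nH v$, because both constant functions are in the class. Subtracting this sum at one point changes each of $\nH v$ and $\|v\|_1$ by at most $\nH v$. So $\nH v=\Omega(m^{-(d+1)/2})\|v\|_1$ in all cases. Choosing $m$ as large as possible gives $1+\hdim_\eps(\cH)=\Omega(\min\{|\cX|,\eps^{-2d/(d+1)}\})$.

\end{document}
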